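\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{Equilibria of Non-Potential Congestion Games:\\ A Short Finite-Dimensional Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider congestion games in which a continuum of heterogeneous players choose among $N$ resources. The cost of a resource depends on who uses it and may be infinite. Dupont, Petit and S\'eguret proved that such a game has a pure Nash equilibrium and, at every noise level, a Stochastic Variational Nash Equilibrium, and that both are unique when costs are monotone. Their proof applies the Schauder--Tychonoff theorem to the noisy game and then lets the noise vanish. We give a short proof of the full result. A single application of Brouwer's theorem, on the simplex of $\R^N$, gives existence with or without noise, and needs no weak compactness, a priori bound or approximation. A single inequality gives both uniqueness and convergence in the zero-noise limit.
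\end{abstract}

\section{Introduction}

\subsection{General introduction}

The existence theory for games with a continuum of players goes back to Schmeidler \cite{Schmeidler}, who applied a set-valued fixed-point theorem on a weakly compact set of strategy profiles. When payoffs depend only on the mass of players taking each action, one can work with these masses instead, as Rath \cite{Rath} showed. Similar finite-dimensional formulations are classical for stochastic traffic equilibria \cite{Daganzo,Cantarella}. For mass-dependent congestion, uniqueness was studied by Milchtaich \cite{Milchtaich} and by Crippa, Jimenez and Pratelli \cite{CJP}. Recently, Bhattacharya and Makiranta \cite{BM} gave a short proof of existence and uniqueness in the absence of ties, with Brouwer's theorem applied to the vector of masses.

Dupont, Petit and S\'eguret \cite{DPS} treat a model that these finite-dimensional results do not cover. The cost of a resource is a functional of the whole population using it, so masses no longer determine costs, and there is in general no potential. Moreover, a saturated resource may have infinite cost. Their main theorem asserts existence and, for monotone costs, uniqueness of equilibria, with or without idiosyncratic noise. Their proof, the only one we know, runs through fifteen intermediate statements \cite[Sections 3.2--3.4]{DPS}. It characterizes equilibria by Lebesgue differentiation, solves the logit equation by the Schauder--Tychonoff theorem in the weak topology of $L^2$, bounds the costs uniformly for small noise, and identifies a weak limit as the noise vanishes.

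In this paper the unknown is the vector $T$ of the $N$ interaction costs. Players respond to $T$, and their choices produce a new vector $H(T)$. Since ties are negligible, $H$ is continuous even without noise, so there is nothing to regularize. The remaining obstacle is that $H$ may take infinite values, and that it is undefined at $(+\infty,\dots,+\infty)$, so its domain is not compact. However, choices depend on $T$ only up to a common additive constant. Modulo constants, the vectors with at least one finite coordinate form a closed simplex, with coordinates $e^{-T_i}/\sum_k e^{-T_k}$. Infinite costs are its boundary points, and Brouwer's theorem applies directly.

Several ingredients are borrowed. For positive noise, the equation $T=H(T)$ appears in \cite[Section 4]{DPS}, where it is used for computation. Normalizing a map so that it acts on the simplex is the device of the fixed-point proof of the Perron--Frobenius theorem \cite{DH}. Infinite travel times are mapped to a bounded interval before using Brouwer's theorem in \cite{CGM}, where the unknowns are the route shares of finitely many populations. Proving continuity of cells by dominated convergence is standard in semi-discrete optimal transport; see for instance \cite{CL}. Finally, our uniqueness argument is that of \cite[Section 3.4]{DPS}, which examines a resource whose cost changes the most. We only recast it as an inequality.

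\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Existence in one step.} We obtain the equilibria of \cite[Theorem 2.1]{DPS} from Brouwer's theorem, by the same argument for zero and for positive noise.
\item \textbf{Uniqueness and convergence from one inequality.} For monotone costs, the distance from any $S\in\R^N$ to an equilibrium cost vector is at most $|S-H(S)|_\infty$. This gives uniqueness, and also the convergence result \cite[Theorem 2.2]{DPS}.
\end{itemize}

\paragraph{Structure of the paper.}
The rest of this section describes the game. Section \ref{sec:results} states the assumptions and the theorems, and Section \ref{sec:analysis} proves them without using any result of \cite{DPS}. Appendix \ref{app}, which is not needed for the proofs, shows that Brouwer's theorem cannot be replaced by a weaker tool.

\subsection{The congestion game}

Players have characteristics in a bounded domain $X\subset\R^d$, distributed according to a measure $\mu$ with bounded density. The resources are indexed by $I=\{1,\dots,N\}$. Set
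\[
\cU:=L^2(X,\mu;[0,1]),\qquad
\cA:=\Big\{a\in\cU^N \;\Big|\; \sum_{i\in I}a_i=1\quad\mu\text{-a.e.}\Big\}.
\]
In a profile $a\in\cA$, a fraction $a_i(x)$ of the players of type $x$ uses resource $i$, and each of them pays $c_i(x)+h_i(a_i)$. Here $c_i\in L^1(X,\mu)$ is the transport cost and $h_i:\cU\to(-\infty,+\infty]$ is the interaction cost. We write $h(a):=(h_i(a_i))_{i\in I}$. The assumptions below ensure that $h(a)$ lies in
\[
\cT:=\Big\{T\in(-\infty,+\infty]^N \;\Big|\; \min_{i\in I}T_i<+\infty\Big\}.
\]

\subsection{Two notions of equilibrium}

Both definitions come from \cite{DPS}. For $T\in\cT$, define the cells
\[
V_i(T):=\Big\{x\in X \;\Big|\; c_i(x)+T_i=\min_{k\in I}\big(c_k(x)+T_k\big)\Big\}.
\]

\begin{definition}[Pure Nash Equilibrium]\label{def:pne}
A PNE is a measurable partition $(A_1,\dots,A_N)$ of $X$, up to $\mu$-null sets, such that $A_i=V_i(T)$ for all $i$, where $T=h(\ind_{A_1},\dots,\ind_{A_N})$.
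\end{definition}

In the noisy game, each player also observes a shock $\varepsilon\in\R^N$, whose coordinates are independent with common law $\nu$. At noise level $\sigma\ge0$ and for interaction costs $T\in\cT$, resource $i$ costs
\[
C_i^{\sigma,T}(\varepsilon,x):=c_i(x)+T_i-\sigma\varepsilon_i .
\]
Let $\rho:=\nu^N\otimes\mu$. Let $\cF$ be the set of measurable maps $f:\R^N\times X\to[0,1]^N$ with $\sum_if_i=1$, considered up to $\rho$-null sets. Each $f\in\cF$ induces the profile $\bar f\in\cA$ given by $\bar f(x):=\int f(\varepsilon,x)\,d\nu^N(\varepsilon)$.

\begin{definition}[Stochastic Variational Nash Equilibrium]\label{def:svne}
An SVNE$_\sigma$ is a map $f\in\cF$ which, for $T=h(\bar f)$, minimizes over $g\in\cF$ the functional
\[
J^{\sigma,T}(g):=\int\sum_{i\in I}C_i^{\sigma,T}g_i\,d\rho .
\]
\end{definition}

\begin{remark}
In \cite{DPS} the $c_i$ are treated as bounded: $\|c\|_\infty$ serves as a finite constant in Section 3.3 there. We ask only for integrability, and use it only to show that every SVNE$_\sigma$ is a pointwise best response. Some condition of this kind is needed. If $\min_ic_i$ is not integrable, then $J^{\sigma,T}\equiv+\infty$ and every $f\in\cF$ satisfies Definition \ref{def:svne}.
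\end{remark}

\subsection{Notations}

We write $\Delta:=\{w\in[0,1]^N\mid\sum_iw_i=1\}$ and $|T|_\infty:=\max_i|T_i|$. The indicator function of $A$ is $\ind_A$, and $A\triangle B$ is the symmetric difference. We use the conventions $0\cdot\infty=0$, $e^{-\infty}=0$ and $-\log0=+\infty$. The interval $(-\infty,+\infty]$ carries its order topology, and $\cT$ the induced product topology. Unless the weak topology is specified, $\cU$ and $\cA$ carry the $L^2$ norm. The domain of a function is the set where it is finite.

\section{Standing assumptions and main results}\label{sec:results}

The four assumptions and the two theorems of this section are those of \cite{DPS}, with the same numbering.

\begin{assumption}[Transport costs]\label{ass:c}
Each $c_i$ is continuous and nonnegative, and $\mu(\{c_i-c_j=\beta\})=0$ whenever $i\ne j$ and $\beta\in\R$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:nu}
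The law $\nu$ is standard Gumbel.
\end{assumption}

\begin{assumption}[Interaction costs]\label{ass:h}
The vector $h(a)$ is finite for some $a\in\cA$, and $0\le\min_ih_i(a_i)<+\infty$ for all $a\in\cA$. Each $h_i$ satisfies $h_i(0)<+\infty$. In the weak topology of $\cU$, each $h_i$ is lower semicontinuous, has an open domain, and is continuous on that domain.
\end{assumption}

\begin{assumption}[Monotonicity]\label{ass:m}
There are nonnegative $\psi^1,\dots,\psi^m\in L^2(X,\mu)$ such that
\[
h_i(u)=\tilde h_i\Big(\int_X\psi^1u\,d\mu,\dots,\int_X\psi^mu\,d\mu\Big),
\]
where each $\tilde h_i:\R^m\to(-\infty,+\infty]$ is nondecreasing in every coordinate, has an open domain, and is continuous on it.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:c} and \ref{ass:h} hold. Then the game has a PNE. With Assumption \ref{ass:nu}, it also has an SVNE$_\sigma$ for every $\sigma\ge0$. If Assumption \ref{ass:m} holds as well, each of these equilibria is unique up to null sets.
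\end{theorem}

\begin{theorem}\label{thm:conv}
Let Assumptions \ref{ass:c}--\ref{ass:m} hold. Let $(A_1,\dots,A_N)$ be the PNE, let $a^\sigma$ be the profile induced by the SVNE$_\sigma$, and set $B_i^\sigma:=V_i(h(a^\sigma))$. Then $\mu(B_i^\sigma\triangle A_i)\to0$ as $\sigma\to0$, for each $i\in I$.
\end{theorem}

We record two consequences of the assumptions. Under Assumption \ref{ass:h},
\begin{equation}\label{eq:cont}
h:\cA\to\cT\ \text{ is continuous.}
\end{equation}
Indeed, $h_i$ is weakly continuous at each point of its open domain. At any other point its value is $+\infty$, so lower semicontinuity there means continuity. Weak continuity implies norm continuity. Under Assumption \ref{ass:m}, since the functions $\psi^1,\dots,\psi^m$ are nonnegative,
\begin{equation}\label{eq:mono}
u\le v\quad\Longrightarrow\quad h_i(u)\le h_i(v).
\end{equation}

\section{Mathematical analysis}\label{sec:analysis}

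Section \ref{sec:first} identifies equilibria with the fixed points of a map on $\cT$. Section \ref{sec:exist} finds a fixed point, and Section \ref{sec:unique} shows that it is unique for monotone costs. Assumptions \ref{ass:c}--\ref{ass:h} are in force throughout. Assumption \ref{ass:nu} is no restriction for the PNE, whose definition does not involve $\nu$.

\subsection{First properties of best responses}\label{sec:first}

For $\sigma\ge0$ and $T\in\cT$, define the best response, the profile it induces, and the resulting costs:
\[
f_i^{\sigma,T}:=\ind_{\{C_i^{\sigma,T}=\min_kC_k^{\sigma,T}\}},\qquad
\alpha^\sigma(T):=\int f^{\sigma,T}(\varepsilon,\cdot)\,d\nu^N(\varepsilon),\qquad
H^\sigma(T):=h\big(\alpha^\sigma(T)\big).
\]
In particular $\alpha^0_i(T)=\ind_{V_i(T)}$.

\begin{lemma}\label{lem:cont}
For each $(\sigma,T)\in[0,\infty)\times\cT$, the minimum $\min_kC_k^{\sigma,T}$ is attained $\rho$-a.e.\ at a single index, so that $f^{\sigma,T}\in\cF$. Moreover, $\alpha^\sigma(T)\in\cA$ and $H^\sigma(T)\in\cT$ depend continuously on $(\sigma,T)$.
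\end{lemma}

\begin{proof}
The minimum is finite. If it is attained at both $i$ and $j\ne i$, then $T_i$ and $T_j$ are finite and
\[
\sigma(\varepsilon_i-\varepsilon_j)=c_i(x)-c_j(x)+T_i-T_j .
\]
This equation defines a $\rho$-null set. For $\sigma=0$ this is Assumption \ref{ass:c}. For $\sigma>0$ it follows from Fubini's theorem, because $\nu$ has no atoms.

Let $(\sigma_n,T^n)\to(\sigma,T)$. At a point $(\varepsilon,x)$ with a unique minimizer for $(\sigma,T)$, that index is also the unique minimizer for $(\sigma_n,T^n)$ when $n$ is large. Hence $f^{\sigma_n,T^n}\to f^{\sigma,T}$ almost everywhere, and in $L^2(\rho)$ by dominated convergence. Averaging over $\varepsilon$ does not increase $L^2$ distances, so $\alpha^{\sigma_n}(T^n)\to\alpha^\sigma(T)$. We conclude by \eqref{eq:cont}.
\end{proof}

\begin{lemma}\label{lem:eq}
The PNE are exactly the families $(V_i(T))_{i\in I}$ with $H^0(T)=T$. The SVNE$_\sigma$ are exactly the maps $f^{\sigma,T}$ with $H^\sigma(T)=T$.
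\end{lemma}

\begin{proof}
By Lemma \ref{lem:cont}, the cells $V_i(T)$ partition $X$ up to null sets, so the first claim restates Definition \ref{def:pne}. For the second, let $T\in\cT$ and $g\in\cF$. Then
\[
\sum_{i\in I}C_i^{\sigma,T}g_i\ \ge\ \min_{k\in I}C_k^{\sigma,T},
\]
and by Lemma \ref{lem:cont} equality holds a.e.\ if and only if $g=f^{\sigma,T}$ a.e. The right-hand side is $\rho$-integrable, so $f^{\sigma,T}$ is the only minimizer of $J^{\sigma,T}$. Definition \ref{def:svne} therefore says that $f=f^{\sigma,T}$ with $T=h(\bar f)=H^\sigma(T)$.
\end{proof}

\subsection{Existence of equilibria}\label{sec:exist}

We use Brouwer's theorem \cite{Brouwer}: every continuous map $\Delta\to\Delta$ has a fixed point.

\begin{proposition}\label{prop:exist}
For every $\sigma\ge0$, the map $H^\sigma$ has a fixed point, and all its fixed points lie in $\R^N$.
\end{proposition}

\begin{proof}
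Write $H=H^\sigma$. Define continuous maps $P:\cT\to\Delta$ and $Q:\Delta\to\cT$ by
\[
P_i(T):=\frac{e^{-T_i}}{\sum_{k\in I}e^{-T_k}},\qquad Q_i(w):=-\log w_i .
\]
The vector $Q(P(T))$ is obtained by adding the same real number to every coordinate of $T$. This changes no player's choice, so $H\circ Q\circ P=H$. By Lemma \ref{lem:cont} and Brouwer's theorem, $P\circ H\circ Q$ has a fixed point $w\in\Delta$. Set $T:=H(Q(w))$. Then $P(T)=w$, and
\[
H(T)=H\big(Q(P(T))\big)=H\big(Q(w)\big)=T .
\]
If a fixed point had $T_i=+\infty$, nobody would choose $i$, and then $T_i=h_i(0)<+\infty$, a contradiction.
\end{proof}

\subsection{Uniqueness}\label{sec:unique}

\begin{lemma}\label{lem:res}
Let Assumption \ref{ass:m} hold, and let $T$ be a fixed point of $H^\sigma$. Then
\begin{equation}\label{eq:res}
|S-T|_\infty\le|S-H^\sigma(S)|_\infty\qquad\text{for all }S\in\R^N .
\end{equation}
\end{lemma}

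\begin{proof}
Choose $p\in I$ with $|S_p-T_p|=|S-T|_\infty$. Suppose that $S_p\ge T_p$. Then $S_p-S_k\ge T_p-T_k$ for all $k$, so a player for whom $p$ is optimal under $S$ also finds it optimal under $T$. Thus $\alpha_p^\sigma(S)\le\alpha_p^\sigma(T)$, and \eqref{eq:mono} gives $H_p^\sigma(S)\le H_p^\sigma(T)=T_p$. If $S_p\le T_p$, all these inequalities are reversed. In both cases $T_p$ lies between $S_p$ and $H^\sigma_p(S)$, which proves \eqref{eq:res}.
\end{proof}

The two theorems now follow.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:exist}, $H^\sigma$ has a fixed point $T$. Under Assumption \ref{ass:m}, any fixed point $S$ is finite and equals $T$ by \eqref{eq:res}. Lemma \ref{lem:eq} turns these two facts into the statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $T^\sigma$ be the fixed point of $H^\sigma$. By Lemma \ref{lem:eq}, $B_i^\sigma=V_i(T^\sigma)$ and $A_i=V_i(T^0)$. Inequality \eqref{eq:res} with $S=T^0$, together with Lemma \ref{lem:cont}, gives
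\[
|T^0-T^\sigma|_\infty\le|H^0(T^0)-H^\sigma(T^0)|_\infty\longrightarrow0\qquad\text{as }\sigma\to0 .
\]
By Lemma \ref{lem:cont} again, $\mu(B_i^\sigma\triangle A_i)=\|\alpha_i^0(T^\sigma)-\alpha_i^0(T^0)\|_{L^2}^2\to0$.
\end{proof}

\section{Conclusion}

Although the interaction costs are functionals on an infinite-dimensional space, players react only to their $N$ values, and only up to a common constant. This reduces existence to Brouwer's theorem on a simplex, whose boundary accounts for saturated resources.

The proof also uses less than is assumed in \cite{DPS}. It applies unchanged to any finite measure space $(X,\mu)$, to integrable costs $c_i$ satisfying the no-tie condition of Assumption \ref{ass:c}, and to any atomless law $\nu$ with a finite first moment. Of Assumption \ref{ass:h} it uses only $h_i(0)<+\infty$ and the norm continuity \eqref{eq:cont}, so the weak topology plays no role. Of Assumption \ref{ass:m} it uses only \eqref{eq:mono}, so costs need not be functions of finitely many aggregates.

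\appendix
\section{Necessity of Brouwer's theorem}\label{app}

We show that the existence part of Theorem \ref{thm:main} implies Brouwer's theorem for the cube. In this sense, no proof of it can rest on a weaker fixed-point principle.

Let $G:[0,1]^n\to[0,1]^n$ be continuous. Take $N=n+1$, $X=(0,1)$ with Lebesgue measure, $c_i(x)=ix$, Gumbel noise and $\sigma=1$. Identify the cube with $K:=[0,1]^n\times\{0\}\subset\R^N$. For $T\in K$, the logit formula \cite{McFadden} reads
\[
\alpha_i^1(T)(x)=\frac{e^{-ix-T_i}}{\sum_ke^{-kx-T_k}},
\qquad\text{that is,}\qquad
\frac{e^{-ix}}{\alpha_i^1(T)(x)}=\sum_{k\in I}e^{T_i-T_k}e^{-kx}.
\]
The functions $e^{-kx}$ are linearly independent and $T_N=0$, so for each $i$ the function $\alpha_i^1(T)$ determines $T$. Give $\cU$ its weak topology, which is compact and Hausdorff. The continuous injection $\alpha_i^1:K\to\cU$ is then a homeomorphism onto a closed subset. By Tietze's extension theorem, for each $i\le n$ there is a weakly continuous $h_i:\cU\to[0,1]$ with $h_i\circ\alpha_i^1=G_i$ on $K$. Set $h_N:=0$.

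Assumptions \ref{ass:c}--\ref{ass:h} hold for this game. The map $H^1$ takes its values in $K$ and coincides with $G$ on $K$. By Lemma \ref{lem:eq}, any SVNE$_1$ therefore yields a fixed point of $G$.

\end{document}
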